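# A short proof of the consistency of integrative sparse principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Fan, Zhang and Ma proposed integrative sparse principal component analysis with a sign-based contrasted penalty, and stated a convergence rate for Gaussian data with a sparse leading eigenvector. Their statement omits a lower bound on the sparsity tuning parameter, although their proof invokes a result that assumes one. We show that the statement is false without such a bound. Under a lower bound of optimal order, weaker than the one in the invoked result, we give a short, self-contained proof of the full rate. The proof consists of two comparisons of objective values, a union bound, and a comparison of Rayleigh quotients. It uses no Karush–Kuhn–Tucker conditions, extreme value theory, or convergence of sample eigenvectors, and it makes the mixing condition unnecessary.

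*AMS subject classification:* 62H25

*Keywords:* Contrasted penalization; High dimension, low sample size; Integrative analysis; Sparse PCA

## 1. Introduction

When the dimension $d$ is much larger than the sample size, principal component analysis (PCA) can return a direction almost orthogonal to its target [4,5]. Sparsity offers a remedy. Shen and Huang [9] obtained sparse loadings from a penalized rank-one approximation, and Shen, Shen and Marron [8] gave conditions for their consistency when $d\to\infty$ with a fixed sample size. Fang et al. [3] extended the method to several independent datasets, coupled through a composite penalty and a sign-based contrasted penalty. Their main result, Theorem 1 of [3], gives a convergence rate for this estimator, called iSPCA$_S$.

The only proof of that result known to us has two layers. In [3], the Karush–Kuhn–Tucker (KKT) conditions are used to place the estimator between two auxiliary thresholded vectors. The consistency of these vectors is then referred to the proof of Theorem 3.1 in [8]. The analysis in [8] relies on a limit for the dual covariance matrix and its first eigenvector, on the separation of the nonzero loadings from zero, and on a mixing condition from extreme value theory. Later work includes [10], which treats a different sparse estimator with a diverging sample size, and [6], which gives concentration bounds for the dual matrix.

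This study replaces both layers with a direct argument, which is simpler in three respects.

1. The coupled nonconvex penalty is handled by comparing each fitted loading with two competitors, zero and the unpenalized value. No KKT analysis or auxiliary estimator is needed.
2. The noise is bounded row by row, for all score vectors at once. Neither the dependence among variables nor the dependence of the score vector on the data has to be examined.
3. We do not show that the first right singular vector converges. It suffices that it is not nearly orthogonal to the true scores, and a single Rayleigh quotient comparison gives this.

The tools are familiar. Thresholding properties of concave penalties and their comparison with the capped $\ell_1$ penalty are developed in [1,12]. Thresholding above the largest noise coordinate goes back to [2]. Rayleigh quotients are a standard way to bound overlaps in spiked models; see, e.g., [7]. The decomposition into signal and noise is that of [8]. Our contribution is to combine these so that no asymptotic spectral analysis is required.

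One correction to the statement is unavoidable. Condition 4 of [3] bounds the tuning parameter $\mu_1$ only from above, and read literally, Theorem 1 of [3] is false (Proposition 1). Theorem 3.1 of [8], on which it rests, also bounds the threshold from below. We restore that hypothesis in a weaker form and obtain the stated rate over the whole range of model parameters in [3].

Section 2 describes the estimator and states the results, and Section 3 contains a brief discussion. All proofs are in the Appendix.

## 2. Methods

### 2.1. Data setting

There are $M$ independent datasets. The $m$th is a $d\times n_m$ matrix $X^{(m)}$ with iid $\mathcal N(0,\Sigma^{(m)})$ columns. Let $\lambda_1^{(m)}\ge\cdots\ge\lambda_d^{(m)}$ be the eigenvalues of $\Sigma^{(m)}$, let $u^{(m)}$ be its first unit eigenvector, and let $A^{(m)}=\{i:u_i^{(m)}\ne0\}$. Unless stated otherwise, limits are taken as $d\to\infty$ with $M$ and the $n_m$ fixed. The Euclidean and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_F$.

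### 2.2. iSPCA with sign-based contrasted penalization

Let $\rho(t;\mu,a)=\int_0^t(\mu-x/a)_+\,dx$ be the minimax concave penalty [11], and let $g(t)=t/\sqrt{t^2+\tau^2}$. Given unit score vectors $v^{(m)}\in\mathbb R^{n_m}$, the objective function of [3] is

$$
\begin{aligned}
L(x^{(1)},\ldots,x^{(M)})={}&\sum_{m=1}^M\frac{1}{2n_m}\|X^{(m)}-x^{(m)}v^{(m)\top}\|_F^2+\sum_{i=1}^d\rho\Big(\sum_{m=1}^M\rho(|x_i^{(m)}|;\mu_1,a);1,b\Big)\\
&+\frac{\mu_2}{2}\sum_{i=1}^d\sum_{\ell<m}\{g(x_i^{(m)})-g(x_i^{(\ell)})\}^2 .
\end{aligned}\tag{1}
$$

Here $\mu_1>0$ and $\mu_2\ge 0$ are tuning parameters. As in [3], $a$ and $\tau$ are positive constants and $b=Ma\mu_1^2/2$.

Since $L$ is continuous and coercive, it has a minimizer. We let $(\breve u^{(1)},\ldots,\breve u^{(M)})$ denote any one of them. The iSPCA$_S$ estimate of $u^{(m)}$ is $\breve u^{(m)}/\|\breve u^{(m)}\|$.

### 2.3. Statistical properties

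For a unit vector $u$, put $\operatorname{Angle}(x,u)=\arccos(|x^\top u|/\|x\|)$, with $\operatorname{Angle}(0,u)=\pi/2$. Consistency is defined in [3] through this angle, but the term "rate" is not defined there. We say that $x$ is *consistent for $u$ with rate $d^{\kappa/2}$* if $\operatorname{Angle}(x,u)=o_p(d^{-\kappa/2})$. This implies $1-\cos\operatorname{Angle}(x,u)=o_p(d^{-\kappa})$. It is therefore stronger than the convention of [8], which asks only that the latter quantity be $o_p(d^{-\kappa/2})$.

Conditions 1–5 are those of [3], with the same numbering. All conditions refer to every $m\in\{1,\ldots,M\}$.

**Condition 1.** $\lambda_1^{(m)}\asymp d^{\alpha^{(m)}}$, $\lambda_2^{(m)}\asymp d^{\theta^{(m)}}$ and $\sum_{k\ge2}\lambda_k^{(m)}\asymp d$, with $0\le\theta^{(m)}<\alpha^{(m)}\le1$.

**Condition 2.** $|A^{(m)}|=\lfloor d^{\beta^{(m)}}\rfloor$ and $\min_{i\in A^{(m)}}|u_i^{(m)}|\asymp d^{-\eta^{(m)}/2}$, with $0\le\beta^{(m)}\le1$ and $0\le\eta^{(m)}<\alpha^{(m)}$.

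**Condition 3.** After projection orthogonally to $u^{(m)}$, the coordinates of an observation indexed by $A^{(m)}$ satisfy the mixing condition (2.7) of [8].

**Condition 4.** $\mu_2=o(\mu_1)$ and $\mu_1=o(d^{\{\min_m(\alpha^{(m)}-\eta^{(m)})-\kappa\}/2})$, where
$$1-\min_m\alpha^{(m)}<\kappa<\min_m(\alpha^{(m)}-\eta^{(m)})-\max_m\theta^{(m)}.$$

**Condition 5.** $\sum_{k\ge2}(\lambda_k^{(m)})^2=o\{(\sum_{k\ge2}\lambda_k^{(m)})^2\}$.

The missing lower bound is the following.

**Condition 6.** For all large $d$, $c\mu_1\ge(8\lambda_2^{(m)}\ln d)^{1/2}$, where $c=\min\{1/(8M),\sqrt{a/(4M)}\}$.

Conditions 3 and 5 are listed only for comparison, and our theorems do not assume them. Theorem 3.1 of [8] requires a threshold of at least $d^{\theta/2}(\ln d)^\delta$ for some $\delta>1/2$, through condition (e) of its Theorem 2.2. Imposing this on $\mu_1$ for each dataset implies Condition 6. Conditions 4 and 6 are compatible for every $\kappa$ in the displayed interval.

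**Theorem 1.** *Assume Conditions 1, 2 and 6, and $\mu_2=o(\mu_1)$. For each $m$, let $v^{(m)}$ be the first right singular vector of $X^{(m)}$. Then, for each $m$, the vector $\breve u^{(m)}$ vanishes outside $A^{(m)}$ with probability tending to one, and*

$$\operatorname{Angle}(\breve u^{(m)},u^{(m)})=O_p\big(\mu_1d^{(\beta^{(m)}-\alpha^{(m)})/2}\big).\tag{2}$$

*If Condition 4 also holds, then $\breve u^{(m)}/\|\breve u^{(m)}\|$ is consistent for $u^{(m)}$ with rate $d^{\kappa/2}$.*

The last assertion gives the conclusion of Theorem 1 of [3] under either convention for the rate. The same argument covers the updating step, which is the subject of Theorem 2 of [3].

**Theorem 2.** *Assume Conditions 1, 2, 4 and 6. For each $m$, let $u_0^{(m)}$ be a unit vector, possibly data-dependent, with $\operatorname{Angle}(u_0^{(m)},u^{(m)})=O_p(d^{-\kappa/2})$. Then all conclusions of Theorem 1 hold with $v^{(m)}=X^{(m)\top}u_0^{(m)}/\|X^{(m)\top}u_0^{(m)}\|$.*

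The next result shows that Condition 6 cannot be dropped, and that its order cannot be lowered in general.

**Proposition 1.** *Let $1/2<\alpha<1$, $0\le\theta<2\alpha-1$ and $N=\lfloor d^{1-\theta}/2\rfloor$. Take $\Sigma^{(m)}=\operatorname{diag}(d^\alpha,d^\theta I_N,I_{d-1-N})$ for all $m$. Suppose that $\mu_1\to\infty$, $\mu_1=o\{(d^\theta\ln d)^{1/2}\}$ and $\mu_2=o(\mu_1)$. Then Conditions 1–5 hold for every $\kappa\in(1-\alpha,\alpha-\theta)$. Nevertheless, for any choice of the unit vectors $v^{(m)}$,*
$$\operatorname{Angle}(\breve u^{(m)},u^{(m)})\xrightarrow{p}\pi/2 .$$

**Remarks.** The following two facts are also proved in the Appendix.

(i) Under Conditions 1, 2, 4 and 6, both theorems remain true when the $n_m$ vary arbitrarily with $d$.

(ii) The hypothesis on $u_0^{(m)}$ in Theorem 2 has to be read in terms of the angle. If the weaker convention of [8] is used for this hypothesis, the theorem fails for some data-dependent initial vectors.

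## 3. Discussion

The proof uses the penalty only through one property: in each coordinate, its increment from zero is at most of order $\mu_1^2$ and is at least a multiple of a capped $\ell_1$ penalty. Other two-level and contrasted penalties with this property can be treated in the same way.

For fixed sample sizes, (2) does not need the inequality $2\alpha^{(m)}>1+\eta^{(m)}+\theta^{(m)}$ that is implicit in Condition 4. Like the rate in [3], however, (2) does not quantify the gain from pooling datasets. That would require assumptions on their similarity.

## Appendix

Fix $m$ and suppress it from the notation. Write

$$X=\lambda_1^{1/2}uz^\top+H,\qquad z=\lambda_1^{-1/2}X^\top u,\qquad H=(I_d-uu^\top)X .$$

Since the data are Gaussian and $u$ is an eigenvector of $\Sigma$, the vector $z\sim\mathcal N(0,I_n)$ is independent of $H$. Each row $h_i^\top$ of $H$ has iid centered normal entries with variance at most $\lambda_2$.

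### Proof of Theorem 1

Conditions 1 and 6 give $\mu_1\to\infty$, and $\mu_2=o(\mu_1)$ by assumption. We may therefore take $d$ so large that

$$a\mu_1\ge\tau,\qquad \mu_2\le\tau\mu_1/(16M^2).\tag{3}$$

Steps 1 and 2 hold for arbitrary, possibly data-dependent, unit score vectors.

**Step 1: the penalty.** Let $y=Xv$. Using only (3), we show that for every $i$,

$$|\breve u_i-y_i|\le\sqrt{2an}\,\mu_1,\qquad\text{and}\qquad \breve u_i=0\ \text{ if }\ |y_i|<c\sqrt n\,\mu_1.\tag{4}$$

We have $\|X-xv^\top\|_F^2=\|x-y\|^2+\|X\|_F^2-\|y\|^2$. Hold all other loadings, in all datasets, at their fitted values. Then $\breve u_i$ minimizes
$$(t-y_i)^2+2n\,p(t),$$
where $p(t)$ is the change in the total penalty when this loading moves from $0$ to $t$.

Put $r(t)=\mu_1\min(|t|,a\mu_1)$. The inner penalty $q=\rho(|t|;\mu_1,a)$ satisfies $r(t)/2\le q\le a\mu_1^2/2=b/M$. The other $M-1$ inner penalties thus have sum $S\le b-b/M$, and the composite penalty changes by

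$$\rho(S+q;1,b)-\rho(S;1,b)=q\Big(1-\frac{S+q/2}{b}\Big)\in\Big[\frac{r(t)}{4M},\ \frac{a\mu_1^2}{2}\Big].$$

The contrasted penalty changes by $(\mu_2/2)\sum_{\ell\ne m}g(t)\{g(t)-2g(\breve u_i^{(\ell)})\}$. By (3) and $|g(t)|\le\min(|t|,\tau)/\tau$, the absolute value of this change is at most $2M\mu_2|g(t)|\le r(t)/(8M)$. Hence

$$r(t)/(8M)\le p(t)\le a\mu_1^2\qquad\text{for all }t.$$

Now let $t=\breve u_i$. Comparison with the competitor $y_i$ gives $(t-y_i)^2\le2n\,p(y_i)\le 2an\mu_1^2$, which is the first part of (4). Comparison with the competitor $0$ gives

$$\frac{n\,r(t)}{4M}\le y_i^2-(t-y_i)^2\le\min(2|t||y_i|,\ y_i^2).$$

If $0<|t|\le a\mu_1$, this yields $|y_i|\ge n\mu_1/(8M)$. If $|t|>a\mu_1$, it yields $y_i^2\ge an\mu_1^2/(4M)$. In both cases $|y_i|\ge c\sqrt n\,\mu_1$, which proves the second part.

**Step 2: the noise.** Let $\mathcal E$ be the event $\{\max_i\|h_i\|<c\sqrt n\,\mu_1\}$. Since $\mathrm E\exp\{\|h_i\|^2/(4\lambda_2)\}\le2^{n/2}$, Markov's inequality and Condition 6 give, for large $d$,

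$$\Pr(\mathcal E^c)\le d\,(\sqrt2/d^2)^n\le\sqrt2/d .$$

Put $s=\lambda_1^{1/2}z^\top v$. On $\mathcal E$, we have $|y_i-su_i|=|h_i^\top v|<c\sqrt n\,\mu_1$ for every $i$. By (4), $\breve u_i=0$ for $i\notin A$, and $|\breve u_i-su_i|\le(c+\sqrt{2a})\sqrt n\,\mu_1$ for $i\in A$.

The distance from $su$ to the span of $\breve u$ is $|s|\sin\operatorname{Angle}(\breve u,u)$, and it is at most $\|\breve u-su\|$. Therefore, on $\mathcal E$,

$$|z^\top v|\,\sin\operatorname{Angle}(\breve u,u)\le(c+\sqrt{2a})\,\mu_1\sqrt{n|A|/\lambda_1}.\tag{5}$$

**Step 3: the score vector.** Let $v$ be the first right singular vector of $X$. Let $w$ be a first right singular vector of $H$, chosen as a measurable function of $H$ alone. Since $u^\top H=0$,

$$\lambda_1(z^\top v)^2+\|Hv\|^2=\|Xv\|^2\ge\|Xw\|^2=\lambda_1(z^\top w)^2+\|Hw\|^2 .$$

As $\|Hw\|\ge\|Hv\|$, it follows that $|z^\top v|\ge|z^\top w|$. The unit vector $w$ is independent of $z$, so $z^\top w\sim\mathcal N(0,1)$. Thus $1/|z^\top v|=O_p(1)$, and (5) gives (2).

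Finally, $1\ge|A|\min_{i\in A}u_i^2$ shows that $\beta\le\eta$. Under Condition 4 we then have $\mu_1d^{(\beta-\alpha)/2}=o(d^{-\kappa/2})$. □

### Proof of Theorem 2

By (5), it suffices to show that $\sqrt n/|z^\top v|=O_p(1)$. This quantity does not depend on the sign of $u_0$, so we may assume $u_0^\top u\ge0$. Then $\|u_0-u\|\le\operatorname{Angle}(u_0,u)$.

We have $v=(z+e)/\|z+e\|$, where $e=\lambda_1^{-1/2}X^\top(u_0-u)$. Since $\mathrm E\|X\|_F^2=O(nd)$ and $\kappa>1-\alpha$,

$$\|e\|=O_p\big(\sqrt n\,d^{(1-\alpha-\kappa)/2}\big)=o_p(\sqrt n).$$

Also $\sqrt n/\|z\|=O_p(1)$. Hence $|z^\top v|=\|z\|\{1+o_p(1)\}$, as required. □

### Proof of Proposition 1

Here $u$ is the first coordinate vector. Conditions 1, 2 and 4 hold with $\beta=\eta=0$. Condition 3 concerns pairs of distinct indices in $A=\{1\}$, so it is vacuous. Condition 5 follows from $\sum_{k\ge2}\lambda_k^2=O(d^{1+\theta})$. Moreover, (3) holds for large $d$, and hence so does (4).

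Put $T=\sqrt{2an}\,\mu_1$ and $R=\sqrt n\,(2+Td^{-\theta/2})$, so that $R=o(\sqrt{\ln d})$. For $j\le n$, let $B_j\subset\mathbb R^n$ be the ball of radius one centered at $R$ times the $j$th coordinate vector. Its standard Gaussian measure is at least $C_n\exp\{-(R+1)^2/2\}=d^{-o(1)}$, where $C_n>0$ depends only on $n$.

The vectors $d^{-\theta/2}h_i$, $2\le i\le N+1$, are iid $\mathcal N(0,I_n)$. The number of them in $B_j$ is thus binomial with mean $d^{1-\theta-o(1)}$. Fix $\gamma\in(\alpha,1)$. By Chebyshev's inequality, with probability tending to one each $B_j$ contains at least $d^{\gamma-\theta}$ of these vectors.

On this event, take any unit vector $v$ and choose $j$ with $|v_j|\ge n^{-1/2}$. Every index $i$ counted in $B_j$ satisfies

$$|y_i|\ge d^{\theta/2}(R/\sqrt n-1)=d^{\theta/2}+T,$$

so $|\breve u_i|\ge d^{\theta/2}$ by (4). Consequently $\|\breve u\|\ge d^{\gamma/2}$. On the other hand, $|\breve u^\top u|=|\breve u_1|\le d^{\alpha/2}\|z\|+T=O_p(d^{\alpha/2})$. The cosine of the angle therefore tends to zero in probability. □

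### Proof of the remarks

(i) Steps 1 and 2 and the proof of Theorem 2 are valid for any sequence $n=n(d)$. It remains to show that $\sqrt n/|z^\top v|=O_p(1)$ when $v$ is the first right singular vector of $X$. We use the usual second moment bound for the dual matrix; cf. [5].

Let $D=H^\top H-(\sum_{k\ge2}\lambda_k)I_n$. Its entries are centered, with variance $2\sum_{k\ge2}\lambda_k^2$ on the diagonal and $\sum_{k\ge2}\lambda_k^2$ elsewhere. Thus $\|D\|_F=O_p(nd^{(1+\theta)/2})$. Condition 4 implies $1+\theta<2\alpha$. Replacing $w$ by $z/\|z\|$ in the display of Step 3 gives

$$(z^\top v)^2\ge\|z\|^2-2\|D\|_F/\lambda_1=\|z\|^2-o_p(n),$$

which suffices.

(ii) In every dataset, take a fixed $n\ge2$ and $\Sigma=\operatorname{diag}(d^{3/4},1,\ldots,1)$. With $\kappa=1/3$, $\mu_1=\ln d$ and $\mu_2=1$, Conditions 1–6 hold. Let $u_0$ be the normalization of

$$u-\lambda_1^{1/2}\|z\|^2\,Hz/\|Hz\|^2 .$$

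Since $\|Hz\|^2/\|z\|^2\sim\chi^2_{d-1}$, we have $\tan\operatorname{Angle}(u_0,u)=O_p(d^{-1/8})$. Hence $1-|u_0^\top u|=O_p(d^{-1/4})=o_p(d^{-\kappa/2})$, as the convention of [8] requires.

Almost surely $z$ is not an eigenvector of $H^\top H$, so $X^\top u_0\neq0$. By construction $u_0^\top Xz=0$, which gives $z^\top v=0$ and $y=Hv$. By (4), $\breve u=0$ on $\mathcal E$, an event whose probability tends to one. □
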